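# AN EXISTENCE THRESHOLD IN THE LEAST ABSOLUTE DEVIATIONS PROBLEM FOR SUMS OF MICHAELIS–MENTEN FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine, asymptotically, how many Michaelis–Menten terms can be fitted to $m$ noisy measurements by least absolute deviations or by least squares. The concentrations fill a fixed positive interval regularly, the errors are independent and identically distributed (for example Laplace or normal), and the true curve is any positive mixture of Michaelis–Menten functions. Let $k_m$ be the number of terms needed to approximate this curve within $m^{-1/2}\log^4m$. With probability tending to one, the estimator with $k$ distinct terms exists for all $k<k_m$ and for no $k\ge k_m+C\log^{2/3}m$. If the Michaelis constants of the mixture fill an interval, with a mild lower bound on their mass, the threshold is $\gamma\log m+O((\log\log m)^2)$, with $\gamma$ given explicitly by elliptic integrals.

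## 1. INTRODUCTION

When several enzymes, or several independent classes of sites, act on one substrate, their velocities add. The total velocity at concentration $S$ is then

$$f(S)=\sum_{j=1}^k\frac{a_jS}{K_j+S},\qquad a_j>0,\quad 0<K_1<\dots<K_k<\infty. \tag{1.1}$$

Let $\mathcal M_k$ be the set of these functions. Given data $(w_i,S_i,V_i)$, $i=1,\dots,m$, let $F$ be either the least absolute deviations (LAD) or the least squares (LS) functional:

$$F(f)=\sum_{i=1}^m w_i|V_i-f(S_i)|\qquad\text{or}\qquad F(f)=\frac12\sum_{i=1}^m w_i\big(V_i-f(S_i)\big)^2 .$$

A minimizer of $F$ on $\mathcal M_k$ is called a *$k$-term estimator*. It need not exist. Along a minimizing sequence a constant $K_j$ may tend to $0$ or $\infty$, an amplitude may vanish, or two terms may merge.

The closest earlier results are the following.

(I) For $k=1$, existence was studied by Hadeler, Jukić and Sabo [6] for LS and by Sabo [11] for LAD. The LAD estimator exists exactly when some Michaelis–Menten function fits at least as well as every constant and every line through the origin. In the simulations of [11], a sufficient condition for existence holds more often as $m$ grows.

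(II) For positive sums, convexity bounds the number of terms needed in a best fit by a quantity of order $m$; see [10] for exponentials. For the related maximum likelihood problem, Polyanskiy and Wu [8] showed that a Gaussian location mixture fitted to subgaussian data has only $O(\log m)$ components. Their result identifies the order, but not the constant.

(III) Without noise, approximating a mixture of Michaelis–Menten functions by (1.1) is a case of rational approximation of Markov functions. Gonchar [5] expressed the rate through the capacity of a condenser; see [2, 3] for refinements.

Singular value analysis of similar inverse problems [4] suggests that terms can be resolved only until the approximation error reaches the noise level. That does not settle existence, since an estimator could go on spending terms on the noise. We show that it can spend very few.

We assume the following throughout. The data may depend on $m$, but $P$, $\varrho$, the error distribution and all bounds do not.

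**(A1)** The $S_i$ lie in $[S_-,S_+]$, where $0<S_-<S_+<\infty$. The weights $w_i$, and the density of a measure $P$ on this interval, lie between two positive constants. For large $m$,

$$\sup_s\Big|\frac1m\sum_{S_i\le s}w_i-P([S_-,s])\Big|\le \frac{\log m}{\sqrt m}.$$

**(A2)** $V_i=f^\star(S_i)+\varepsilon_i$, where $f^\star(S)=\int\frac{(1+K)S}{K+S}\,d\varrho(K)$ for a finite nonzero positive measure $\varrho$ on $[0,\infty]$.

**(A3)** The $\varepsilon_i$ are independent and identically distributed. For LAD they have median zero and a Lipschitz density $q$ with $q(0)>0$. For LS they have mean zero, positive variance and a finite third absolute moment.

With unit weights, (A1) covers equally spaced and geometrically spaced concentrations. By conditioning, it also covers concentrations sampled independently from a density bounded above and below.

Write $\|\cdot\|$ for the norm of $L^2(P)$, and put

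$$E_k=\inf_{f\in\mathcal M_k}\|f^\star-f\|,\qquad k_m=\min\{k\ge1:\ E_k\le m^{-1/2}\log^4m\}.$$

Theorem 4.2 shows that, with probability tending to one, the estimator exists for every $k<k_m$ and for no $k\ge k_m+C\log^{2/3}m$. The threshold becomes explicit under one more assumption.

**(A4)** The support of $\varrho$ is $[K_-,K_+]$, where $0\le K_-<K_+\le\infty$. For some $c,\alpha>0$, every subinterval $I$ satisfies $\varrho(I)\ge c|I|^\alpha$, with length measured in the variable $K/(1+K)$.

Theorem 4.3 then locates the threshold at $\gamma\log m+O((\log\log m)^2)$, where

$$\gamma=\frac{\mathbf K(\sqrt{1-\lambda^2})}{4\pi\,\mathbf K(\lambda)},\qquad \lambda^2=\frac{(K_++S_+)(K_-+S_-)}{(K_++S_-)(K_-+S_+)}. \tag{1.2}$$

Here $\mathbf K$ is the complete elliptic integral of the first kind, as a function of the modulus. The constant $\gamma$ is the same for LAD and LS and depends only on the four endpoints.

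Section 2 collects estimates for rational functions, obtained by classical methods. Section 3 treats the measurement errors and contains the main new step, Proposition 3.2. The existence results are proved in Section 4, and Section 5 gives examples.

## 2. RATIONAL FUNCTIONS WITH PRESCRIBED POLES

The letters $c,C$ denote positive constants that depend only on the objects in the assumptions and may change from line to line.

Substitute $1/S=c_0-c_1x$, with $0<c_1<c_0$ chosen so that $x$ runs through $[-1,1]$. Then

$$\frac{S}{K+S}=\frac{\varphi_t(x)}{1+c_0K},\qquad \varphi_t(x)=\frac1{1-tx},\qquad t=\frac{c_1K}{1+c_0K}\in[0,b],\quad b=\frac{c_1}{c_0}<1 .$$

We now regard all functions, and $P$, as defined on $[-1,1]$, with design points $x_i$.

Let $\mathcal C$ be the cone of functions $f=\int\varphi_t\,d\mu(t)$, where $\mu\ge0$ is a finite measure on $[0,b]$. The mass of $\mu$ is $f(0)$, and we call the atoms of $\mu$ the atoms of $f$. Let $\mu^\star$ be the measure of $f^\star$.

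In these terms, $\mathcal M_k$ consists of the functions whose measure is supported on exactly $k$ points of $(0,b)$. Its closure $\overline{\mathcal M}_k$ allows at most $k$ points of $[0,b]$. The endpoints $t=0$ and $t=b$ give the constant and the line in (I).

Write $x=(\zeta+\zeta^{-1})/2$ and $t=2z/(1+z^2)$, with $z=z(t)\in[0,t]$. Then

$$1-tx=\frac{(1-z\zeta)(1-z/\zeta)}{1+z^2}. \tag{2.1}$$

For a multiset $Z=\{t_1,\dots,t_N\}\subset[0,b]$, put $z_i=z(t_i)$ and

$$\Omega_Z(x)=\prod_i(1-t_ix),\qquad U_Z=\Big\{\frac p{\Omega_Z}:\deg p<N\Big\},\qquad B_Z(\zeta)=\prod_i\frac{\zeta-z_i}{1-z_i\zeta}.$$

Unions of multisets add multiplicities, and $2Z=Z\cup Z$. The space $U_Z$ is spanned by the derivatives $\partial_t^l\varphi_t$, $t\in Z$, with $l$ less than the multiplicity of $t$. In integrals against $\mu^\star$, $B_Z$ means $B_Z(z(t))$. Each factor of $B_Z(z(t))$ has modulus at most $b$.

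By (2.1), if $\deg p\le N$, then

$$h(\zeta)=B_Z(\zeta)\,\frac{p(x)}{\Omega_Z(x)} \tag{2.2}$$

is analytic in the closed unit disc, and $|h|=|p/\Omega_Z|$ on the unit circle.

**Lemma 2.1.** *For $t\in[0,b]$, the uniform distance from $\varphi_t$ to $U_Z$ is at most $C|B_Z(z(t))|$.*

*Proof.* By continuity we may take $t>0$ and $t\notin Z$. If $r=p/\Omega_Z$ with $\deg p\le N$ and $r(1/t)\neq0$, then

$$\varphi_t-\frac{\varphi_t\,r}{r(1/t)}\in U_Z, \tag{2.3}$$

because the numerator of $1-r/r(1/t)$ is divisible by $1-tx$. The Chebyshev–Markov fraction $r(x)=\frac12\big(B_Z(\zeta)+1/B_Z(\zeta)\big)$ has this form. It satisfies $|r|\le1$ on $[-1,1]$ and $1/|r(1/t)|\le2|B_Z(z(t))|$. ∎

**Lemma 2.2.** *Let $v$ be a function between two positive constants, and let $t_0\in[0,b]$. Let $\psi\in U_{Z\cup\{t_0\}}$ be a unit vector orthogonal to $U_Z$ in $L^2(vP)$. Then $\Gamma(t)=\int\varphi_t\psi\,v\,dP$ equals $\prod_i(t-t_i)$ times a continuous function without zeros on $[0,b]$, and*

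$$|\Gamma(t)|\ge c\,|B_Z(z(t))| ,$$

*where $c$ depends on $v$ only through its bounds. Consequently, for every multiset $W$,*

$$\|f^\star-g\|\ge c\int B_W^2\,d\mu^\star\qquad\text{for all } g\in U_W . \tag{2.4}$$

*Proof.* Write $(1-t_0x)\psi=r=p/\Omega_Z$. The polynomial $p$ is orthogonal to all polynomials of degree less than $N$ with respect to a positive weight. It therefore has degree $N$, and its zeros lie in $(-1,1)$. By (2.3) and continuity,

$$\Gamma(t)=\frac{\prod_i(t-t_i)}{t^Np(1/t)}\int\varphi_t\,(1-t_0x)\,\psi^2v\,dP .$$

The denominator has no zeros on $[0,b]$, and the integral lies between two positive constants.

The fraction equals $B_Z(z)/h(z)$, with $z=z(t)$ and $h$ as in (2.2). Cauchy's formula for $(1-\zeta^2)h(\zeta)^2$ gives

$$|h(z)|^2\le C\int_0^\pi r(\cos\theta)^2\sin\theta\,d\theta\le C .$$

This proves the lower bound on $|\Gamma|$.

For (2.4), take $Z=2W$ and $v=1$. Then $\Gamma$ has constant sign, and $\int(f^\star-g)\psi\,dP=\int\Gamma\,d\mu^\star$. ∎

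We compare two multisets by means of

$$\Delta(Y,Z)=\max_\theta\Big|\frac{d^2}{d\theta^2}\log\frac{\Omega_Z(\cos\theta)}{\Omega_Y(\cos\theta)}\Big|.$$

Always $\Delta(Y,Z)\le C(|Y|+|Z|)$.

Let $J\subset[0,1)$ be the image of an interval $[K_-,K_+]$ in the variable $z$. We use three classical facts; see [12] for the potential theory and [1, 7] for the explicit formulas.

* There is a probability measure $\omega$ on $J$ whose potential $\Phi(\zeta)=-\int\log\big|\frac{\zeta-z}{1-z\zeta}\big|\,d\omega(z)$ is continuous in the closed disc, equals a constant $\Lambda$ on $J$, and is at most $\Lambda$ elsewhere. In the variable $K$, the density of $\omega$ is proportional to
$$\big[(K-K_-)(1-K/K_+)(K+S_-)(K+S_+)\big]^{-1/2}. \tag{2.5}$$
* The number $\Lambda$ is the modulus of the complement of $[S_-,S_+]\cup[-K_+,-K_-]$ in the Riemann sphere. It equals $\pi\mathbf K(\lambda)/\mathbf K(\sqrt{1-\lambda^2})=1/(4\gamma)$.
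* (Zolotarev) For every $N$ there is a multiset $W$ with
$$|W|=N,\qquad \max_J|B_W|\le2e^{-\Lambda N}. \tag{2.6}$$

Fix $\rho\in(z(b),1)$ for the rest of the paper.

**Lemma 2.3.** *(a) Under (A4), every nonempty $Z$ satisfies*

$$\int B_Z^2\,d\mu^\star\ge c|Z|^{-2\alpha}\max_JB_Z^2\ge c|Z|^{-2\alpha}e^{-2\Lambda|Z|}.$$

*(b) If $\max_J|B_Z|\le e^{-\Lambda\kappa}$ for some $\kappa\ge0$, then*

$$\Big|\sum_iz_i^l-\kappa\int z^l\,d\omega\Big|\le C(|Z|-\kappa)\,l\rho^l,\qquad l\ge1. \tag{2.7}$$

*If $Y$ satisfies the same hypothesis, then $\Delta(Y,Z)\le C(|Y|+|Z|-2\kappa)$.*

*Proof.* (a) Put $M=\max_J|B_Z|$. Then $\log M\ge\int\log|B_Z|\,d\omega=-\sum_i\Phi(z_i)\ge-\Lambda|Z|$.

Since $|B_Z|\le1$ in the disc, Bernstein's theorem gives a polynomial of degree at most $C|Z|$ within $M/10$ of $B_Z$ on $J$. By Markov's inequality, $|B_Z|\ge M/2$ on a subinterval of length $c|Z|^{-2}$. The map from $K/(1+K)$ to $z$ is bi-Lipschitz, and $\mu^\star$ is comparable with the image of $\varrho$. Hence (A4) gives the claim.

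(b) The function $-\log|B_Z|-\kappa\Phi$ is superharmonic off $J$, nonnegative on $J$, and zero on the unit circle. It is therefore nonnegative in the disc. At $\zeta=\rho e^{i\theta}$ it equals

$$(|Z|-\kappa)\log\frac1\rho+\sum_{l\ge1}\Big(\sum_iz_i^l-\kappa\int z^ld\omega\Big)\frac{\rho^{-l}-\rho^l}{l}\cos l\theta .$$

The cosine coefficients of a nonnegative function are at most twice its mean in modulus, which gives (2.7). The last assertion follows because, by (2.1),

$$\log\Omega_Z(\cos\theta)=\text{const}-2\sum_{l\ge1}\frac{\cos l\theta}{l}\sum_iz_i^l .\qquad ∎$$

## 3. THE EFFECT OF MEASUREMENT ERRORS

From now on $m$ is large, and

$$n=\log m,\qquad \sigma=n^3m^{-1/2},\qquad N_0=\lceil n/\log(1/b)\rceil .$$

Thus $b^{N_0}\le1/m$. By Carathéodory's theorem, some measure with at most $N_0$ atoms has the same moments of order less than $N_0$ as $\mu^\star$. Hence $E_{N_0}\le Cb^{N_0}$, and $k_m\le N_0$.

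For LAD put $s_i=\operatorname{sign}\varepsilon_i$ and $H(y)=\mathbb E\operatorname{sign}(\varepsilon_1+y)$. For LS put $s_i=\varepsilon_i$ and $H(y)=y$. In both cases $H$ is Lipschitz, $H(y)/y$ is continuous and positive, and $H(y)=H'(0)y+O(y^2)$. Define

$$\xi(\psi)=m^{-1/2}\sum_iw_is_i\psi(x_i).$$

For an integer $D$, let $\mathcal T$ be the set of continuous $\psi$ whose uniform distance from the polynomials of degree at most $D$ is at most $\|\psi\|_\infty/m$.

By the maximum principle for (2.2), every $\psi\in U_Z$ is bounded by $C^{|Z|}\|\psi\|_\infty$ on the ellipse $|\zeta|=\rho$. Bernstein's theorem therefore lets us fix $D\le Cn$ so that:

* $U_Z\subset\mathcal T$ whenever $|Z|\le4N_0$;
* every $\varphi_t$ is within $m^{-3}$ of a polynomial of degree at most $D$.

In particular, if $f\in\mathcal C$ has bounded mass, then $f^\star-f$ is within $m^{-2}$ of such a polynomial. It belongs to $\mathcal T$ unless $\|f^\star-f\|_\infty<1/m$.

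A polynomial $p$ of degree at most $D$ satisfies $\|p\|_\infty\le CD\|p\|$, and its total variation is at most $2D\|p\|_\infty$. Using (A1) to compare sums with integrals, we obtain

$$\|\psi\|_\infty\le Cn\|\psi\|,\qquad \operatorname{Var}\xi(\psi)\ge c\|\psi\|^2\qquad(\psi\in\mathcal T). \tag{3.1}$$

Since $F(f)\to\infty$ as the mass of $f$ grows, $F$ attains its minimum on every $\overline{\mathcal M}_k$. By Carathéodory's theorem, a minimizer on $\overline{\mathcal M}_m$ is also a minimizer on $\mathcal C$. We write $F'(f;\psi)$ for the one-sided directional derivative.

**Lemma 3.1.** *For every sufficiently large fixed $R$, the following hold with probability tending to one.*

*(a) Every minimizer of $F$ on $\mathcal C$, or on any $\overline{\mathcal M}_k$, has mass at most $R$.*

*(b) $|\xi(\psi)|\le Cn^2\|\psi\|_\infty$ for all $\psi\in\mathcal T$.*

*(c) Let $\eta=R/(1-b)$ or $\eta=m^{-1/3}$. If $f\in\mathcal C$ has mass at most $R$, $e=f^\star-f$ satisfies $\|e\|_\infty\le\eta$, and $\psi\in\mathcal T$, then*

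$$\Big|\frac{F'(f;\psi)}m+\frac{\xi(\psi)}{\sqrt m}+\int H(e)\psi\,dP\Big|\le Cn^2\sqrt{\eta/m}\;\|\psi\|_\infty .$$

*Proof.* We have $F'(f;\psi)=-\sum_iw_i\tau_i\psi(x_i)$. For LS, $\tau_i$ is the residual $\varepsilon_i+e(x_i)$. For LAD, it is the sign of this residual, with a value in $[-1,1]$ when the residual vanishes.

(a) A minimizer satisfies $F'(f;-f)\ge0$, and $f(0)/2\le f\le f(0)/(1-b)$. For LAD, taking $R$ large makes the proportion of indices with $V_i\ge R/2$ as small as we wish, with probability tending to one. For LS, $\sum|V_i|\le Cm$ with probability tending to one. In either case $f(0)>R$ would give $F'(f;-f)<0$.

(b) Let $T_l$ be the Chebyshev polynomials. By Chebyshev's inequality, with probability tending to one, $|\xi(T_l)|\le n$ for all $l\le D$ and $\sum|s_i|\le Cm$. The polynomial approximating $\psi$ has Chebyshev coefficients at most $4\|\psi\|_\infty$ in modulus, and (b) follows.

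(c) Replace $e$ and $\psi$ by their polynomial approximations. The total variation of $H(e)\psi$ is then at most $Cn\eta\|\psi\|_\infty$. By (A1), we may replace the integral by $m^{-1}\sum w_iH(e(x_i))\psi(x_i)$ within the stated error. This proves (c) for LS.

For LAD it remains to show, uniformly in $e$ and $l\le D$, that

$$\Big|\sum_iw_i\big(\tau_i-s_i-H(e(x_i))\big)T_l(x_i)\Big|\le Cn\sqrt{\eta m}.$$

The functions $e$ in question have a uniform $1/m$-net with at most $e^{Cn^2}$ elements. For a net element $\tilde e$, the summands are independent, centered and bounded, with variances at most $C\eta$. Bernstein's inequality gives the bound simultaneously on the net.

Passing from $\tilde e$ to a nearby $e$ changes $\tau_i$ only if $|\varepsilon_i+\tilde e(x_i)|\le1/m$. The number of these indices has bounded mean. By the same inequality, it is at most $Cn^2$ simultaneously on the net, which is within the allowed error. ∎

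Fix such an $R$, large enough that every $g\in\mathcal C$ with $\|g\|\le2\|f^\star\|$ has mass at most $R$. We record three consequences of the lemma, for $f\in\mathcal C$ of mass at most $R$, $e=f^\star-f$ and $\psi\in\mathcal T$.

First, by (3.1),

$$\Big|\frac{F'(f;\psi)}m+\int H(e)\psi\,dP\Big|\le C\sigma\|\psi\|. \tag{3.2}$$

Second, integrating (3.2) along the segment from $f^\star$ to $f$ gives

$$c\|e\|^2-C\sigma^2\le\frac{F(f)-F(f^\star)}m\le C\|e\|^2+C\sigma^2. \tag{3.3}$$

When $\|e\|_\infty<1/m$, this is immediate.

Third, if $\|e\|_\infty\le m^{-1/3}$ and $F'(f;\pm\psi)\ge0$, then

$$|\xi(\psi)|\le C\sqrt m\,\Big|\int e\psi\,dP\Big|+Cn^2m^{-1/6}\|\psi\|_\infty. \tag{3.4}$$

Thus a fit with too many terms makes $\xi$ almost vanish on a subspace. That subspace depends on the fitted poles, and these may be far more numerous than its dimension. The next proposition nevertheless rules this out. The reason is that, to the accuracy needed, the subspace depends on only a few power sums of the poles.

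**Proposition 3.2.** *There is a constant $C_1$ such that the following holds with probability tending to one. For every integer $L$ with $\log n\le L\le n^{2/5}$, and all multisets $Y,Z$ with*

$$|Y|\le2N_0,\qquad |Y|-|Z|\ge C_1L^2,\qquad \Delta(Y,Z)\le L^3,$$

*there is $\psi\in U_Y$, orthogonal to $U_Z$ in $L^2(P)$, such that $|\xi(\psi)|>e^{-3L}\|\psi\|_\infty$.*

*Proof.* No other constant in this proof depends on $C_1$. Note that $n\le e^L$. Adding the point $0$ to $Z$ does not change $\Omega_Z$, so we may assume that $|Y|-|Z|=2d$ with an integer $d\ge C_1L^2/3$.

*Step 1: test functions.* Let $p$ be the monic orthogonal polynomial of degree $j=|Z|+d$ for the measure $dP/(\Omega_Y\Omega_Z)$. Define $u_1,u_2$, with positive normalizing factors, by

$$u_1\propto\frac p{\sqrt{\Omega_Y\Omega_Z}},\quad\|u_1\|=1,\qquad u_2\propto\sqrt{\frac{\Omega_Z}{\Omega_Y}},\quad\|u_2\|_\infty=1.$$

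Then $\chi=u_1u_2$ is a multiple of $p/\Omega_Y$. For every polynomial $a$ of degree less than $d$, the function $a\chi$ belongs to $U_Y$ and is orthogonal to $U_Z$.

*Step 2: a set on which $\chi$ is not small.* We use Szegő's extremal argument [14]. Let $G(\zeta)=\prod(1-z_i\zeta)$, the product being over the $2j$ points of $Y\cup Z$. By (2.1), $\sqrt{\Omega_Y\Omega_Z}$ at $x=\cos\theta$ is a constant multiple of $|G(e^{i\theta})|$.

The cosine polynomial $\operatorname{Re}\big(e^{-ij\theta}G(e^{i\theta})\big)$ is bounded by $|G|$. It has degree $j$ and top coefficient $1+\prod z_i\ge1$. Let $\tilde p$ be the multiple of $p$ with the same top coefficient. The minimal property of orthogonal polynomials gives $\|\tilde p/|G|\|\le C$.

By Jensen's formula, the geometric mean of $|\tilde p(\cos\theta)|$ is at least $1/2$, and that of $|G|$ is $1$. Hence $\int_0^\pi\log|u_1|\,d\theta\ge-C$. Hölder's inequality and $\|u_1\|=1$ give $\int_0^\pi|u_1|^{1/2}d\theta\le C$. So the negative part of $\log|u_1|$ has integral at most a constant $C_2$. In particular, $|u_1|\ge e^{-L}$ outside a set of angles of measure at most $C_2/L$.

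The periodic function $\log u_2(\cos\theta)$ and its derivative vanish at a maximum point, and its second derivative is bounded by $L^3$. Therefore $u_2\ge e^{-CL}$ on a subinterval of $[0,\pi]$ of length $(C_2+3)/L$. Remove from it the exceptional set for $u_1$ and the points within $1/L$ of $0$ or $\pi$. This leaves a set $\Sigma$ of measure at least $1/L$ on which $|\chi|\ge e^{-CL}$ and $\sin\theta\ge c/L$.

*Step 3: many independent test functions.* On polynomials of degree less than $d$, diagonalize the form $\int_\Sigma a^2d\theta$ with respect to $\int_0^\pi a^2d\theta$. Its eigenvalues lie in $[0,1]$.

Since $\cos^2y+\cos^22y\ge c$ for all $y$, we have $\sum_{l<d}\cos^2l\theta\ge cd$. The trace is thus at least $cd/L$. It follows that at least $cd/(2L)$ eigenvalues are at least $c/(2L)$.

Also $\|a\|_\infty^2\le Cd\int_0^\pi a^2d\theta$ and $d\le Cn$. We obtain a space of polynomials $a$, of dimension $r\ge cC_1L$, on which

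$$\|a\|_\infty\le e^{C_3L}\|a\chi\| .$$

Choose a basis $a_1,\dots,a_r$ for which the variables $\xi(a_l\chi)$ have identity covariance matrix. By (3.1),

$$\|a_l\chi\|\le C,\qquad\|a_l\chi\|_\infty\le Cn,\qquad\|a_l\|_\infty\le Ce^{C_3L}.$$

We apply the multivariate Berry–Esseen theorem [9]. For a sum of independent centered vectors $X_i\in\mathbb R^r$ with identity total covariance, it bounds the error of the normal approximation on any convex set by $(42r^{1/4}+16)\sum\mathbb E|X_i|^3$. Since $r\le Cn$, it yields

$$\mathbb P\Big(\max_l|\xi(a_l\chi)|\le e^{-L}\Big)\le e^{-rL}+n^Cm^{-1/2}. \tag{3.5}$$

*Step 4: uniformity in the poles.* Put $\delta=e^{-(C_3+5)L}$. We have

$$\log\Omega_Y(x)=-\sum_{l\ge1}\frac{x^l}l\sum_{t\in Y}t^l,\qquad 0\le\sum_{t\in Y}t^l\le Cnb^l .$$

So $\log\Omega_Y$ is determined within $\delta$ by its first $CL$ power sums, each known within $\delta/(CL)$.

The pairs $(Y,Z)$ under consideration thus fall into at most $e^{C_4L^2}$ classes. Within a class, $|Y|$ and $|Z|$ are fixed, while $\log\Omega_Y$ and $\log\Omega_Z$ vary by at most $\delta$ in the uniform norm. Choose one representative in each class.

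Take $C_1$ so large that $r\ge(C_4+1)L$. Since $L^2\le n^{4/5}$, the sum of the bounds (3.5) over all representatives and all $L$ tends to zero. We may therefore assume that every representative has an index $l$ with $|\xi(a_l\chi)|>e^{-L}$, and that Lemma 3.1(b) holds.

Let $(Y',Z')$ belong to the class of a representative $(Y,Z)$. Put $v=1/(\Omega_Y\Omega_Z)$, and use primes for the objects belonging to $(Y',Z')$. Since $\deg(p-p')<j$, orthogonality gives

$$\int(p-p')^2v\,dP=\int(p-p')\,p'\,(v'-v)\,dP .$$

As $|v'-v|\le C\delta v$, the relative distance between $p$ and $p'$ in $L^2(vP)$ is at most $C\delta$. Hence $\|u_1-u_1'\|\le C\delta$. Also $\|u_2-u_2'\|_\infty\le C\delta$, so $\|\chi-\chi'\|\le C\delta$.

The function $a_l(\chi-\chi')$ lies in $U_{Y\cup Y'}\subset\mathcal T$. Lemma 3.1(b) and (3.1) give

$$|\xi(a_l\chi)-\xi(a_l\chi')|\le Cn^3e^{C_3L}\delta\le\tfrac12e^{-L}.$$

Thus $\psi=a_l\chi'$ satisfies $|\xi(\psi)|>\frac12e^{-L}$ and $\|\psi\|_\infty\le Cn$. This proves the assertion for $(Y',Z')$. ∎

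## 4. EXISTENCE RESULTS

We work on the event on which the conclusions of Lemma 3.1 and Proposition 3.2 hold. Its probability tends to one. We begin with best fits in which the number of terms is unrestricted.

**Lemma 4.1.** *Let $f$ minimize $F$ on $\mathcal C$ and have a finitely supported measure. Let $Q$ be its set of atoms in $(0,b)$, and let $Q^+=Q\cup\{0,b\}$. Then*

$$|Q|<N_0,\qquad\int B_{Q^+}^2\,d\mu^\star\le C\sigma. \tag{4.1}$$

*Suppose further that a multiset $W$ and an integer $L\in[\log n,n^{2/5}]$ satisfy*

$$\int B_W^2\,d\mu^\star\le n^5m^{-1/2},\qquad \Delta(Q^+,W)\le L^3/2.$$

*Then $|Q|\le|W|+3C_1L^2$.*

*Proof.* Put $e=f^\star-f$. Since $F(f)\le F(f^\star)$, (3.3) gives $\|e\|\le C\sigma$. Hence $\|e\|_\infty\le m^{-1/3}$, and (2.4) gives the second inequality in (4.1).

The amplitude and position of each atom in $Q$ can be varied in both directions. Therefore $F'(f;\pm\psi)\ge0$ for all $\psi\in U_{2Q}$. If $Y\subset2Q$, and $Y,Z,L$ satisfy the hypotheses of Proposition 3.2, then (3.4) gives

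$$e^{-3L}\le C\sqrt m\,\operatorname{dist}(e,U_Z). \tag{4.2}$$

Here the distance is uniform, and the term $n^2m^{-1/6}$ has been absorbed because $L\le n^{2/5}$.

Suppose that $|Q|\ge N_0$. Take $Z\subset Q$ with $|Z|=N_0$, $Y=2Z$ and $L=\lceil Cn^{1/3}\rceil$. Lemma 2.1 gives $\operatorname{dist}(e,U_Z)\le Cb^{N_0}\le C/m$, contradicting (4.2).

Finally, suppose that $d=|Q|-|W|>3C_1L^2$. Take $Y=2Q$, and let $Z$ consist of $Q^+$, $W$ and $\lfloor d/2\rfloor$ further copies of $0$. Then

$$|Y|-|Z|\ge d/2-2\ge C_1L^2,\qquad \frac{\Omega_Z}{\Omega_Y}=(1-bx)^2\frac{\Omega_W}{\Omega_{Q^+}} .$$

In particular $\Delta(Y,Z)\le L^3$. Since $f\in U_Z$, Lemma 2.1 and the Cauchy–Schwarz inequality give

$$\operatorname{dist}(e,U_Z)\le Cb^{d/2}\int|B_{Q^+}B_W|\,d\mu^\star\le Cb^{d/2}n^4m^{-1/2}.$$

This contradicts (4.2), because $d>3C_1L^2$ and $L\ge\log n$. ∎

**Theorem 4.2.** *Assume (A1)–(A3). For both LAD and LS there is a constant $C$ such that, with probability tending to one as $m\to\infty$:*

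*(a) a $k$-term estimator exists for every $1\le k<k_m$;*

*(b) no $k$-term estimator exists for any $k\ge k_m+C\log^{2/3}m$.*

*Proof.* (a) Let $f$ minimize $F$ on $\overline{\mathcal M}_k$, and suppose that $f\notin\mathcal M_k$. As in the one-term argument of [11], we examine a direction that leads away from the degenerate fit.

Let $Q$ be the set of interior atoms of $f$, and $A\subset\{0,b\}$ its set of boundary atoms. Put $Z=2Q\cup A$, so that $f\in U_Z$. Choose $t_0$ and $\varphi^\circ$ as follows.

* If $0\in A$, take $t_0=0$ and $\varphi^\circ=\partial_t\varphi_t|_{t=0}$.
* If $A=\{b\}$, take $t_0=b$ and $\varphi^\circ=-\partial_t\varphi_t|_{t=b}$.
* If $A=\emptyset$, take $t_0=0$ and $\varphi^\circ=\varphi_0$. In this case $f$ has fewer than $k$ atoms.

The direction $\varphi^\circ$ corresponds to moving a boundary atom inward or to adding an atom. Combining it with variations of the amplitudes and interior positions, we obtain $F'(f;\psi)\ge0$ for all $\psi\in U_Z+[0,\infty)\varphi^\circ$. These functions lie in $\mathcal T$, since $k<N_0$.

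Put $e=f^\star-f$ and $v=H(e)/e$. The function $v$ lies between two positive constants. By (3.2),

$$\int e\psi\,v\,dP\le C\sigma\|\psi\|\qquad\text{for all }\psi\in U_Z+[0,\infty)\varphi^\circ. \tag{4.3}$$

Take $\psi$ and $\Gamma$ from Lemma 2.2. All interior points of $Z$ are double, so we may choose the sign of $\psi$ to make $\Gamma\ge0$ on $[0,b]$. The number $\int\varphi^\circ\psi v\,dP$ is either $\Gamma(0)$ or the inward derivative of $\Gamma$ at a boundary zero. It is therefore nonnegative.

Write $\psi=g+y\varphi^\circ$ with $g\in U_Z$. Then $1=y\int\varphi^\circ\psi v\,dP$, so $y>0$ and (4.3) applies. We get

$$c\int|B_Z|\,d\mu^\star\le\int\Gamma\,d\mu^\star=\int e\psi\,v\,dP\le C\sigma .$$

By Lemma 2.1, the distance from $e$ to $U_Z$ is at most $C\sigma$. By (4.3), the orthogonal projection of $e$ onto $U_Z$ in $L^2(vP)$ also has norm at most $C\sigma$. Hence

$$E_k\le\|e\|\le C\sigma<n^4m^{-1/2},$$

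which contradicts $k<k_m$.

(b) Choose $g\in\mathcal M_{k_m}$ with $\|f^\star-g\|\le2n^4m^{-1/2}$, and let $W$ be its set of atoms. By (2.4), Lemma 4.1 applies with $L=\lceil Cn^{1/3}\rceil$. So every finitely supported minimizer on $\mathcal C$ has fewer than $k_m+Cn^{2/3}$ atoms, boundary atoms included.

Such a minimizer exists. For $k\ge k_m+Cn^{2/3}$, the infimum of $F$ on $\mathcal M_k$ therefore equals its minimum on $\mathcal C$. A $k$-term estimator would be a minimizer on $\mathcal C$ with $k$ atoms, which is impossible. ∎

The same argument gives a bound that depends on the mixture only through an interval containing its support.

**Corollary 4.2.1.** *Assume (A1)–(A3), and let $\varrho$ be supported in $[K_-,K_+]$, where $K_-<K_+$. With probability tending to one, no $k$-term estimator exists for any $k\ge\gamma\log m+C\log^{2/3}m$.*

*Proof.* In the proof of (b), take for $W$ the multiset (2.6) with $N=\lceil\gamma n\rceil$. Since $2\Lambda\gamma=1/2$, it satisfies $\int B_W^2\,d\mu^\star\le Cm^{-1/2}$. ∎

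Under (A4) the constant $\gamma$ is attained, and the transition is much narrower.

**Theorem 4.3.** *Assume (A1)–(A4), and let $\gamma$ be given by (1.2). For both LAD and LS there is a constant $C$ such that, with probability tending to one:*

*(a) a $k$-term estimator exists for every $1\le k\le\gamma\log m-C\log\log m$;*

*(b) no $k$-term estimator exists for any $k\ge\gamma\log m+C(\log\log m)^2$.*

*Proof.* (a) By (2.4) and Lemma 2.3(a), $E_k\ge ck^{-2\alpha}e^{-2\Lambda k}$. For $k\le\gamma n-C\log n$ this exceeds $n^4m^{-1/2}$, so Theorem 4.2(a) applies.

(b) Let $Q$ be as in Lemma 4.1, and let $W$ be the multiset (2.6) with $N=\lceil\gamma n\rceil$. By (4.1) and Lemma 2.3(a), $\max_J|B_{Q^+}|\le n^Cm^{-1/4}$. Thus both $Q^+$ and $W$ satisfy the hypothesis of Lemma 2.3(b) with $\kappa=\gamma n-C\log n$.

Suppose that $d=|Q|-|W|$ is positive. Then $\Delta(Q^+,W)\le C(d+\log n)$. Since $d<N_0$, Lemma 4.1 applies with $L=\lceil\log n+Cd^{1/3}\rceil$, and it gives

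$$d\le C(\log^2n+d^{2/3}).$$

Hence $d\le C\log^2n$. We conclude as in Theorem 4.2(b). ∎

The fitted constants themselves obey a law that does not depend on the shape of $\varrho$. For the noiseless counterpart, see [3].

**Corollary 4.3.1.** *Assume (A1)–(A4), and let $k=k(m)\to\infty$. On events of probability tending to one, the distribution $\frac1k\sum_j\delta_{K_j}$ of the constants of a $k$-term estimator, whenever one exists, converges weakly to the law (2.5). The convergence is uniform over the estimators.*

*Proof.* Comparing Theorem 4.2(a) with Theorem 4.3(b) shows that $k_m\le\gamma\log m+C(\log\log m)^2$ for all large $m$. Inverting this inequality gives $E_k\le e^{-2\Lambda k+o(k)}$.

If a $k$-term estimator $f$ exists, Theorem 4.3(b) also gives $\sigma\le e^{-2\Lambda k+o(k)}$. Compare $f$, by means of (3.3), with a best approximation of $f^\star$ from $\overline{\mathcal M}_k$. This yields $\|f^\star-f\|\le C(E_k+\sigma)$.

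By (2.4) and Lemma 2.3(a), the set $Q$ of atoms of $f$ satisfies $\max_J|B_Q|\le e^{-\Lambda(k-o(k))}$. By (2.7), every moment of its normalized counting measure in the variable $z$ converges to the corresponding moment of $\omega$. ∎

## 5. NUMERICAL EXAMPLES

The values below are computed from (1.2), not from simulations.

**Example 1.** The Hill function with exponent $0<\beta<1$ has the representation [13]

$$\frac{S^\beta}{1+S^\beta}=\frac{\sin\pi\beta}\pi\int_0^\infty\frac S{K+S}\,\frac{dK}{K\,(K^\beta+2\cos\pi\beta+K^{-\beta})}.$$

Thus (A4) holds with $K_-=0$ and $K_+=\infty$, and $\lambda^2=S_-/S_+$. The constant $\gamma$ does not depend on $\beta$.

| $S_+/S_-$ | $10$ | $10^2$ | $10^3$ | $10^4$ |
|---|---|---|---|---|
| $\gamma$ | 0.127 | 0.187 | 0.245 | 0.304 |
| $e^{1/\gamma}$ (approx.) | 2590 | 212 | 59 | 27 |

TABLE 1. The threshold constant for $[K_-,K_+]=[0,\infty]$

The last row is the factor by which $m$ must grow for the leading term $\gamma\log m$ to increase by one. For wide ranges of concentration, $\gamma\approx\log(16S_+/S_-)/(4\pi^2)$. By Corollary 4.2.1, no positive mixture has a larger constant on the same range.

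**Example 2.** Take $f^\star(S)=2S/(1+S)$ with Laplace errors, as in [11, Example 2], but with concentrations satisfying (A1). Then $k_m=1$. By Theorem 4.2, with probability tending to one, no estimator with more than $C\log^{2/3}m$ terms exists. We do not claim that this bound is sharp for finite mixtures.

The theorems leave existence inside the transition windows undecided. They also require a fixed range of concentrations, so they do not cover the growing design $S_i=i$ used in [11].
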